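# On the nodes that discretize all isotropic covariograms of a given range

Claude

*Autonomous unpublished manuscript*

In this article, we determine which nodes can be used in the Bessel series behind nonparametric estimators of isotropic covariograms. Gorsich and Genton (2004) showed that the zeros of a Bessel function give nonnegative coefficients when the range is finite. For any dimension $d$, range $a$ and largest lag $R$, we find all increasing unbounded node sequences with which every continuous isotropic covariogram, valid in $\mathbb R^d$ and of range at most $a$, has a nonnegative expansion on $[0,R]$. They are the sequences that carry a positive quadrature formula of exponential type $a+R$ or, equivalently, contain the roots of a generalized Dini equation. Hence only the sum $a+R$ matters, and whenever the whole class can be expanded, one linear formula supplies the coefficients. Among these sequences, the Bessel zeros divided by $(a+R)/2$ are the largest, term by term. For the same class of covariograms we also find the sharp mesh for irregular nodes in every dimension.

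Keywords: Dini series, entire functions of exponential type, Fourier-Bessel series, positive definiteness, positive quadrature, spatial prediction.

## 1. Introduction

Kriging requires the covariogram at all distances up to the size of the study region, whereas data provide estimates at a few lags only. A positive definite function must therefore be fitted. To avoid committing to a parametric family, one can fit a nonnegative combination of Bessel functions. Validity is then automatic, but the frequencies of these functions, called nodes, are usually fixed before the covariogram is known. A poor choice causes a bias that no amount of data removes.

This approach was introduced by Shapiro and Botha (1991) and developed by Cherry, Banfield and Quimby (1996), Ecker and Gelfand (1997), and Genton and Gorsich (2002). Its theoretical basis is Theorem 1 of Gorsich and Genton (2004): a valid covariogram of finite range has nonnegative summable coefficients when the nodes are Bessel zeros. That theorem exhibits one good choice. It does not say which other choices are good, whether sparser ones exist, or whether a nonlinear method of finding the coefficients could succeed with nodes for which linear formulas fail. We answer these questions, for the class of covariograms with a given bound on the range, by a necessary and sufficient condition.

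The condition involves quadrature of entire functions, where much is known. The formula with Bessel nodes is due to Frappier and Olivier (1993) and Grozev and Rahman (1995). The description of such formulas by analytic functions in a half-plane goes back to de Branges (1960, Theorem V.A). For the constant weight, which corresponds to $d=1$, Cardon (2026) found the sharp gap condition under which a positive formula exists. It is easy to pass from a quadrature formula to an expansion. Our main contribution is the converse, which allows the coefficients to depend on the covariogram in an arbitrary way and the interval of lags to be arbitrarily short.

We proceed in the following order. Section 2 states the problem and the known results that we use. Section 3 characterizes the good nodes and identifies the optimal ones. Section 4 deals with irregular, equally spaced and random nodes, and with infinite ranges. Section 5 gives numerical illustrations. All proofs are collected in the appendix.

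## 2. Nonparametric covariogram expansions

Fix an integer $d\ge1$ and put $\nu=(d-2)/2$. All covariograms are assumed continuous and isotropic. By Schoenberg (1938), $c$ is valid in $\mathbb R^d$ if and only if

$$c(h)=\int_0^\infty\Omega_d(th)\,\mu(dt),\qquad \Omega_d(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x),\tag{1}$$

for a finite positive measure $\mu$. Let $\Phi_d(a)$ be the class of valid covariograms that vanish for $h\ge a$.

A *node sequence* is a sequence $\mathbf t$ with $0\le t_1<t_2<\cdots$ and $t_j\to\infty$. We say that $c$ has a *nonnegative expansion on* $[0,R]$ if

$$c(h)=\sum_{j=1}^\infty p_j\Omega_d(t_jh)\quad(0\le h\le R),\qquad p_j\ge0,\quad\sum_{j=1}^\infty p_j<\infty.\tag{2}$$

The convergence is uniform because $|\Omega_d|\le1$. We call $\mathbf t$ *admissible for* $(a,R)$ if every $c\in\Phi_d(a)$ has such an expansion. Let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$. In this language, the theorem of Gorsich and Genton (2004) says that the nodes $j_k/h_{\max}$ are admissible when $h_{\max}\ge\max(a,R)$.

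Write $\Lambda(F)=\int_0^\infty F(t)t^{d-1}dt$. Let $\mathcal E_\tau$ consist of the even entire functions of exponential type at most $\tau$ that are real on the real line and satisfy $\Lambda(|F|)<\infty$. The spectral density of $c\in\Phi_d(a)$ is

$$f_c(t)=\frac1{4^\nu\Gamma(\nu+1)^2}\int_0^ac(h)\Omega_d(th)h^{d-1}dh,\qquad\text{and}\qquad c(h)=\Lambda\{f_c\,\Omega_d(h\,\cdot)\}.\tag{3}$$

We use the Paley-Wiener theorem for the Hankel transform, see e.g. Gorbachev, Ivanov and Tikhonov (2020, Section 2). It shows that $c\mapsto f_c$ maps $\Phi_d(a)$ onto the nonnegative members of $\mathcal E_a$, and that every $g\in\mathcal E_\tau$ has the form

$$g(t)=\int_0^\tau\gamma(h)\Omega_d(th)h^{d-1}dh\tag{4}$$

with $\gamma$ continuous.

Throughout, $\sigma=a+R$ and $L=\sigma/2$. A *positive quadrature formula of type* $\sigma$ on $\mathbf t$ is an identity

$$\Lambda(F)=\sum_{j=1}^\infty w_jF(t_j)\quad\text{for all }F\in\mathcal E_\sigma,\tag{5}$$

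where $w_j\ge0$ and the series converges absolutely. Frappier and Olivier (1993) and Grozev and Rahman (1995) established (5) with the nodes and weights

$$\lambda_k=\frac{j_k}L,\qquad\omega_k=\frac{2\lambda_k^{2\nu}}{L^2J_{\nu+1}^2(j_k)}.\tag{6}$$

## 3. Node selection and quadrature

Fourier-Bessel and Dini nodes arise from a boundary condition. To obtain all admissible nodes, the condition must be imposed at the radius $L$ and allowed to vary with the frequency. In the variable $s=t^2$, define

$$A(s)=L^{1/2}s^{-\nu/2}J_\nu(L\sqrt s),\qquad D(s)=\frac{\sqrt s\,J_{\nu+1}(L\sqrt s)}{J_\nu(L\sqrt s)}=\frac2L\sum_{k=1}^\infty\frac s{\lambda_k^2-s}.\tag{7}$$

The function $A$ is entire, and the partial fraction expansion of $D$ is classical (Watson 1958, Section 15.41).

A *boundary function* is either the constant $\infty$ or a function $u$, meromorphic in the plane and real on the real line, such that $\operatorname{Im}u(s)\le0$ when $\operatorname{Im}s>0$. The associated *generalized Dini equation* is

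$$D(s)=u(s),\tag{8}$$

where a point at which both sides are infinite counts as a root. All roots are real, since $\operatorname{Im}D>0$ in the upper half-plane.

**Theorem 1.** *Let $d\ge1$, $a>0$ and $R>0$. For a node sequence $\mathbf t$, the following are equivalent.*

*(a) $\mathbf t$ is admissible for $(a,R)$.*

*(b) Every infinitely differentiable $c\in\Phi_d(a)$ is a limit in $L^1[0,R]$ of finite nonnegative combinations of the functions $\Omega_d(t_jh)$.*

*(c) $\mathbf t$ carries a positive quadrature formula of type $a+R$.*

*(d) For some boundary function $u$, every root of (8) is the square of a node.*

*If (5) holds, then every $c\in\Phi_d(a)$ satisfies (2) with*

$$p_j=w_jf_c(t_j).\tag{9}$$

*Under (d), one may take the weights (6) when $u=\infty$. Otherwise one may take*

$$w_j=\frac1{A(t_j^2)^2\{D'(t_j^2)-u'(t_j^2)\}}\qquad\text{or}\qquad w_j=\frac{\omega_k\alpha_k}{\alpha_k+2\lambda_k^2/L}.\tag{10}$$

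*The first expression applies if $t_j^2$ is a root but not a pole of $D$, and the second if $t_j=\lambda_k$ and $u$ has residue $\alpha_k$ at $\lambda_k^2$. All remaining nodes receive weight zero.*

The essential implication is from (b) to (c). The equivalence of (c) and (d) is a half-line form of the theorem of de Branges (1960), for which we give a direct proof.

Three consequences are worth noting. First, if any procedure, such as nonnegative least squares, can approximate the whole class with given nodes, then the linear rule (9) represents the class exactly. Second, if the nodes are not admissible, some smooth covariogram stays at a positive distance from all fits, however many terms are used. Third, $a$ and $R$ enter only through their sum. This is an effect of positivity, since with coefficients of either sign the nodes $j_k/R$ give mean square expansions on $[0,R]$ whatever the range.

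The choice $u=\infty$ gives the Bessel zeros, and a constant $u\ge0$ gives the Dini nodes. For an example of another kind, take $d=1$ and $u(s)=-ms$ with $m>0$. The nodes are the nonnegative solutions of $\tan(Lt)=-mt$. By (10), the node $0$ has weight $\pi/\{2(L+m)\}$, and the others have weights $\pi/\{L+m/(1+m^2t_j^2)\}$.

Since the series is truncated in practice, one would like its first $k$ nodes to reach as high a frequency as possible. One sequence achieves this for all $k$ at once.

**Theorem 2.** *Let $d\ge1$, $a>0$ and $R>0$. The nodes $\lambda_k=2j_k/(a+R)$ are admissible for $(a,R)$, and every admissible sequence satisfies*

$$t_k\le\frac{2j_k}{a+R},\qquad k=1,2,\ldots\tag{11}$$

*If equality holds for one index $k$, then $t_i=\lambda_i$ for $i\le k$, and $\mathbf t$ contains all the $\lambda_i$.*

Thus the nodes $j_k/h_{\max}$ are admissible exactly when $h_{\max}\ge(a+R)/2$. The choice $h_{\max}=\max(a,R)$ is optimal only for $R=a$, and otherwise its nodes can be spread out by the factor $2\max(a,R)/(a+R)$. Because $j_k\sim k\pi$, an admissible sequence has asymptotically at least $a/(2\pi)$ nodes per unit of frequency, however small $R$ is. Letting $a\to\infty$ in (11) shows that no sequence serves all finite ranges on a fixed interval.

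Once Theorem 1 is available, (11) follows by a separation argument of Chebyshev-Markov-Stieltjes type. Our test functions resemble those of Gorbachev, Ivanov and Tikhonov (2020).

## 4. Other nodes and infinite ranges

Nodes are often placed on a grid or drawn at random. Define the *mesh* of $\mathbf t$ as $\max\{2t_1,\sup_j(t_{j+1}-t_j)\}$, the supremum of the gaps between the points $\pm t_j$.

**Theorem 3.** *Let $d\ge1$, $a>0$, $R>0$ and $\Delta>0$.*

*(a) Every node sequence of mesh at most $\pi/(a+R)$ is admissible for $(a,R)$. In no dimension can this bound be increased.*

*(b) The nodes $t_j=(j-1)\Delta$ are admissible if and only if $\Delta\le2\pi/(a+R)$ when $d$ is odd, and if and only if $\Delta\le\pi/(a+R)$ when $d$ is even.*

*(c) Let the $t_j$ be independent random variables with continuous distribution functions and $(j-1)\Delta<t_j<j\Delta$. If $\Delta>\pi/(a+R)$, then with probability one $\mathbf t$ is not admissible.*

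For $d=1$, the quadrature statement behind (a) is due to Cardon (2026), and existence in all odd dimensions follows from it. In even dimensions the weight $|t|^{d-1}$ is not a polynomial, and a further inequality is needed. By (b), the grid $0,\Delta,2\Delta,\ldots$ must be twice as dense as the optimal nodes in the planar case. By (c), the same factor is lost in every dimension under random jitter, however slight.

The exchange between range and interval length also holds for infinite ranges. For a valid covariogram $c_0$ and $c\in\Phi_d(a)$, let $c_0*c$ denote their convolution as radial functions on $\mathbb R^d$. Covariograms of this form arise when a process with covariogram $c_0$ is averaged over balls of diameter $a$ with radial weights.

**Theorem 4.** *Let $c_0$ be any continuous isotropic covariogram valid in $\mathbb R^d$, let $a,R>0$, and fix a node sequence. Then $c_0*c$ has a nonnegative expansion on $[0,R]$ for every $c\in\Phi_d(a)$ if and only if $c_0$ has a nonnegative expansion on $[0,a+R]$.*

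## 5. Numerical results

Table 1 counts the nodes in the frequency band $[0,100]$ for $d=2$ and $a=1$. By Theorem 2, no admissible sequence has fewer nodes in this band than the second column shows. The last column uses the widest admissible spacing from Theorem 3(b).

Table 1. *Number of nodes not exceeding 100 for $d=2$ and $a=1$*

| $R$ | Optimal nodes $2j_k/(1+R)$ | Nodes $j_k/\max(1,R)$ | Grid $0,\Delta,2\Delta,\ldots$ |
|---|---|---|---|
| 0.5 | 24 | 32 | 48 |
| 1 | 32 | 32 | 64 |
| 3 | 63 | 95 | 128 |
| 9 | 159 | 286 | 319 |

Next take $d=3$ and the spherical model, $c(h)=1-\frac32h+\frac12h^3$ for $h\le1$ and $c(h)=0$ otherwise. Here $t^2f_c(t)=3J_{3/2}^2(t/2)/t$, and (6) and (9) give, for every $R>0$,

$$c(h)=\sum_{k=1}^\infty\frac3kJ_{3/2}^2\Big(\frac{k\pi}{1+R}\Big)\,\Omega_3\Big(\frac{2k\pi h}{1+R}\Big),\qquad0\le h\le R.$$

For $R=1$ the coefficients are $48/(k\pi)^4$ for odd $k$ and $12/(k\pi)^2$ for even $k$, and each group sums to $1/2$. The uniform error after $n$ terms is $\sum_{k>n}p_k\sim3(1+R)/(\pi^2n)$, against $6\max(1,R)/(\pi^2n)$ for the nodes $j_k/\max(1,R)$. For $R=9$ this is a reduction of 44%.

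## 6. Conclusions

We have characterized the node sequences that give nonnegative expansions on $[0,R]$ of all valid covariograms of range at most $a$. For this class, a linear rule for the coefficients succeeds whenever any rule does, and the Bessel zeros scaled to the radius $(a+R)/2$ are the sparsest choice. Arbitrary nodes can be used if their mesh is at most half the limiting spacing of these zeros. The results concern exact covariograms and nodes fixed in advance. They do not assert that least squares coefficients computed from finitely many values are nonnegative.

## Appendix

"Type" always means exponential type. Let $V_\tau$ be the space of even entire functions of type less than $\tau$ that are real on the real line and decrease there faster than any power. These are the Fourier transforms of the smooth even real functions with compact support in $(-\tau,\tau)$.

Fix an even, rapidly decreasing entire function $\chi$ of type at most 1 with $0<\chi\le1=\chi(0)$ on the real line. One may take the normalized Fourier transform of $e^{-x^2}(\phi*\phi)(x)$, where $\phi\ge0$ is an even smooth bump supported in $[-1/2,1/2]$. Put $\chi_\epsilon(t)=\chi(\epsilon t)$. Two standard devices will be used.

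*Majorants.* If $F$ is even, continuous and rapidly decreasing, there is $\tilde F\in V_\sigma$ with $|F|\le\tilde F$. To get it, convolve $t\mapsto\max_{|y-t|\le1}|F(y)|$ with a large multiple of $\chi_{\sigma/2}$.

*Periodization* (Levitan's polynomials). Let $G\in V_\sigma$ be nonnegative and of type at most $\tau<\sigma$. By Poisson's summation formula,

$$U_N(t)=\sum_{k\in\mathbb Z}G(t+kN)\tag{12}$$

is an even nonnegative trigonometric polynomial in $\theta=2\pi t/N$, of degree $n\le\tau N/(2\pi)$. The $U_N$, $N\ge1$, are uniformly bounded and tend to $G$ pointwise.

The first lemma reduces the existence of a quadrature formula to test functions whose sign changes all lie in a polynomial factor. Its second step is the usual duality argument of moment theory (Schmüdgen 2017, Chapter 1).

**Lemma 1.** *Let $\rho$ be a positive measure on $[0,\infty)$ with $\int(1+t^2)^{-d}d\rho<\infty$. Suppose that $\int PG\,d\rho\ge0$ for every even real polynomial $P$ that is positive at all nodes and every nonnegative $G\in V_\sigma$. Then there are $w_j\ge0$ such that, with absolute convergence,*

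$$\int F\,d\rho=\sum_jw_jF(t_j)\quad\text{for all }F\in V_\sigma.\tag{13}$$

**Proof:** Let $F\in V_\sigma$ be nonnegative at the nodes and of type at most $\tau\in(0,\sigma)$. The convolution $H$ of $\chi_\tau$ with $(1+t^2)^{-d}$ is even, has type at most $\tau$, and lies between two positive multiples of $(1+t^2)^{-d}$. For $\eta>0$, the function $F+\eta H$ is positive at the nodes and for all large $|t|$. It therefore has finitely many real zeros.

Let $P$ be the monic polynomial with these zeros and their multiplicities. Then $P$ is even, and $G_0=(F+\eta H)/P$ is an even entire function of type at most $\tau$, positive and bounded on the real line. In particular $P$ is positive at the nodes. For $\epsilon<\sigma-\tau$, the hypothesis applies to $G=G_0\chi_\epsilon$ and gives $\int(F+\eta H)\chi_\epsilon\,d\rho\ge0$. Letting $\epsilon\to0$ and then $\eta\to0$ yields $\int F\,d\rho\ge0$.

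Hence $(F(t_j))_j\mapsto\int F\,d\rho$, $F\in V_\sigma$, is a well defined positive linear functional on a space of sequences. By the extension theorem of M. Riesz, it extends to a positive linear functional on all real sequences that are dominated in modulus by a member of this space. These include the unit sequences, because $\chi_\epsilon>0$. Let $w_j\ge0$ be the value at the $j$th unit sequence.

For $F\in V_\sigma$ and $j>n$ we have $|F(t_j)|\le t_{n+1}^{-2}t_j^2\tilde F(t_j)$, and $t^2\tilde F\in V_\sigma$. Positivity gives

$$\Big|\int F\,d\rho-\sum_{j\le n}w_jF(t_j)\Big|\le t_{n+1}^{-2}\int t^2\tilde F\,d\rho\longrightarrow0.$$

Applying this to $\tilde F$ gives absolute convergence. □

**Lemma 2.** *If $w_j\ge0$ and the identity in (5) holds on $V_\sigma$, then it holds, with absolute convergence, on $\mathcal E_\sigma$.*

**Proof:** Take an even Schwartz function $K$ whose Fourier transform equals 1 on $[-\sigma,\sigma]$, so that $F=K*F$ for $F\in\mathcal E_\sigma$. For real $x$, the function $\tilde K(t-x)+\tilde K(t+x)$ belongs to $V_\sigma$. Therefore

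$$\sum_jw_j|K(t_j-x)|\le\int_{\mathbb R}\tilde K(t-x)|t|^{d-1}dt\le C(1+|x|)^{d-1}.$$

It follows that $\sum_jw_j|F(t_j)|\le C\|F\|$, where $\|F\|=\int_{\mathbb R}|F(x)|(1+|x|)^{d-1}dx$. Both sides of (5) are thus continuous in this norm. Finally $V_\sigma$ is dense in $\mathcal E_\sigma$, since $F(rt)\chi_{(1-r)\sigma/2}(t)$ lies in $V_\sigma$ and converges to $F$ in norm as $r\uparrow1$. □

The next lemma is the main step. A polynomial has type zero, so all the sign changes of a test function can be assigned to the interval of lags, however short it is.

**Lemma 3.** *Let $\rho$ be a positive measure on $[0,\infty)$ with $\int(1+t^2)^{-d}d\rho<\infty$. Suppose that for every nonnegative $f\in V_a$, the function $h\mapsto\int\Omega_d(th)f(t)\rho(dt)$ is a limit in $L^1[0,R]$ of finite nonnegative combinations of the $\Omega_d(t_jh)$. Then (13) holds, with $\sigma=a+R$, for some $w_j\ge0$.*

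**Proof:** Let $g\in V_R$ be nonnegative at the nodes, and write it in the form (4) with $\tau=R$. The functional $c\mapsto\int_0^Rc(h)\gamma(h)h^{d-1}dh$ is continuous on $L^1[0,R]$, and its value at $\Omega_d(t_j\,\cdot)$ is $g(t_j)\ge0$. By the hypothesis and Fubini's theorem,

$$\int fg\,d\rho\ge0\quad\text{for all nonnegative }f\in V_a.\tag{14}$$

Now let $P$ and $G$ be as in Lemma 1, with $G\ne0$ of type at most $\tau<\sigma$. Fix $0<\epsilon<\min\{a,R,(\sigma-\tau)/2\}$. The function (12) equals $Q(\cos\theta)$ for a polynomial $Q$ that is nonnegative on $[-1,1]$. The nonreal zeros of $Q$ come in conjugate pairs, and its zeros in $(-1,1)$ have even multiplicity. So $Q$ is a product of real factors of degree at most two, each nonnegative on $[-1,1]$. As a function of $t$, each factor has type at most $4\pi/N$, and these types add up to at most $\tau$.

Collect the factors one at a time into a product $X$ for as long as its type stays below $a-\epsilon$. Let $Y$ be the product of the remaining ones. Either $Y=1$, or the type of $X$ is at least $a-\epsilon-4\pi/N$ and that of $Y$ is at most $\tau-a+\epsilon+4\pi/N$. In both cases $Y$ has type less than $R-\epsilon$ when $N$ is large.

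Thus $f=X\chi_\epsilon$ is a nonnegative member of $V_a$, while $g=PY\chi_\epsilon$ belongs to $V_R$ and is nonnegative at the nodes. By (14),

$$\int PU_N\chi_\epsilon^2\,d\rho\ge0.$$

Let $N\to\infty$ and then $\epsilon\to0$. Dominated convergence gives $\int PG\,d\rho\ge0$, and Lemma 1 applies. □

**Proof of Theorem 1:** Uniform convergence in (2) shows that (a) implies (b). By (3), every nonnegative $f\in V_a$ is the spectral density of a smooth member of $\Phi_d(a)$. So Lemma 3 with $\rho(dt)=t^{d-1}dt$, followed by Lemma 2, shows that (b) implies (c).

If (c) holds, apply (5) to $f_c\,\Omega_d(h\,\cdot)$, which lies in $\mathcal E_\sigma$ for $0\le h\le R$. This gives (2) with the coefficients (9), and $h=0$ gives $\sum_jp_j=c(0)$. Thus (a), (b) and (c) are equivalent.

For the rest of the proof we regard even functions of $t$ as functions of $s=t^2$. Put

$$s_j=t_j^2,\qquad\ell_k=\lambda_k^2,\qquad r_k=2\ell_k/L,\qquad e_k(s)=\frac{A(s)}{s-\ell_k}.$$

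By (7), $D$ has residue $-r_k$ at $\ell_k$, and $\operatorname{Im}D(z)=\operatorname{Im}z\sum_kr_k|z-\ell_k|^{-2}$. Since $A(t^2)^2t^{d-1}=LtJ_\nu^2(Lt)$ is bounded, $Ae_k$ and $e_ke_l$ belong to $\mathcal E_\sigma$. The quadrature formula (6) gives

$$\Lambda(Ae_k)=0,\qquad\Lambda(e_ke_l)=0\ \ (k\ne l),\qquad\Lambda(e_k^2)=\omega_kA'(\ell_k)^2=1/r_k.\tag{15}$$

*(c) implies (d).* Define

$$M(z)=\sum_{j:\,A(s_j)\ne0}\frac{w_jA(s_j)^2}{s_j-z}.$$

Because (5) converges absolutely for $Ae_1$, this is a meromorphic function, and its poles are among the $s_j$. By (5) and (15), $M(\ell_k)=0$ for every $k$.

If $M\equiv0$, every node of positive weight is one of the $\lambda_k$. Then (5) applied to $e_k^2$ shows that each $\lambda_k$ is a node, so (d) holds with $u=\infty$.

Otherwise let $\operatorname{Im}z>0$ and work in the space of sequences that are square summable with weights $w_j$. There the $e_k$ are orthogonal, with squared norms $1/r_k$. The function $A(s)/(s-z)$ has squared norm $\operatorname{Im}M(z)/\operatorname{Im}z$, and its inner product with $e_k$ is

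$$\frac{M(z)-M(\ell_k)}{z-\ell_k}=\frac{M(z)}{z-\ell_k}.$$

Bessel's inequality now reads $\operatorname{Im}M(z)\ge|M(z)|^2\operatorname{Im}D(z)$. Hence $u=D+1/M$ is a boundary function.

A root of (8) other than the $\ell_k$ is a pole of $M$, so it is one of the $s_j$. If $\lambda_k$ is not a node, then $M'(\ell_k)=\sum_jw_je_k(s_j)^2=1/r_k$. In that case the poles of $D$ and $1/M$ at $\ell_k$ cancel, and $\ell_k$ is not a root. This proves (d).

*(d) implies (c).* For $u=\infty$, use (6). Otherwise the poles of $u$ are real and simple, with positive residues. Let $\alpha_k\ge0$ be the residue at $\ell_k$. The function $M=1/(u-D)$ is meromorphic, real on the real line, and maps the upper half-plane into itself. It satisfies

$$M(\ell_k)=0,\qquad M'(\ell_k)=1/(r_k+\alpha_k).$$

Its poles are the roots $s_j$ of (8) that are not poles of $D$, with residues $-m_j$, where $m_j=1/\{D'(s_j)-u'(s_j)\}>0$.

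As $y\to\infty$ we have $|M(iy)|/y\le1/\{y\operatorname{Im}D(iy)\}\to0$, because $\sum_kr_k=\infty$. So the Nevanlinna representation of $M$ has no linear term, and

$$\frac{M(z)-M(z')}{z-z'}=\sum_j\frac{m_j}{(s_j-z)(s_j-z')},$$

where the sum runs over the poles of $M$.

Define the $w_j$ by (10). Taking $z=\ell_k$ and $z'=\ell_l$ shows that $\sum_jw_je_k(s_j)e_l(s_j)=0$ for $k\ne l$. For $k=l$ the sum equals

$$\frac1{r_k+\alpha_k}+\frac{\omega_k\alpha_k}{r_k+\alpha_k}A'(\ell_k)^2=\frac1{r_k}.$$

By (15), the identity in (5) holds for the square of every finite real combination of the $e_k$.

Let $q\in V_L$. Write it as in (4) with $\tau=L$, and expand $\gamma$ in the complete orthogonal system $\Omega_d(\lambda_kh)$ of $L^2([0,L],h^{d-1}dh)$. By Lommel's integral, the transform (4) of $\Omega_d(\lambda_kh)$ is a multiple of $e_k$. So $q$ is a limit of finite combinations of the $e_k$, in $L^2(t^{d-1}dt)$ by Plancherel's theorem and pointwise by the Cauchy-Schwarz inequality. These combinations are also a Cauchy sequence for the weights $w_j$, so the identity holds for $q^2$.

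Finally, any $F\in V_\sigma$ has the form $\int_0^\tau\phi(x)\cos(xt)dx$ with $\tau<2L$. For $\epsilon<L-\tau/2$ and $0\le x\le\tau$,

$$\chi_\epsilon(t)^2\cos(xt)=2\{\chi_\epsilon(t)\cos(xt/2)\}^2-\chi_\epsilon(t)^2$$

is a combination of squares of members of $V_L$. By Fubini's theorem the identity holds for $F\chi_\epsilon^2$. Fatou's lemma, applied with $\tilde F$ in place of $F$, gives $\sum_jw_j\tilde F(t_j)<\infty$. We may therefore let $\epsilon\to0$ by dominated convergence, and Lemma 2 completes the proof. □

**Proof of Theorem 2:** The $\lambda_k$ are admissible by (6) and Theorem 1. Let $\mathbf t$ be admissible, with weights $w_j$, and suppose that $t_k\ge\lambda_k$. In the notation above, put

$$W(s)=\frac{A(s)}{\prod_{i\le k}(s-\ell_i)},\qquad F(s)=W(s)^2(s-s_k)\prod_{j<k}(s-s_j)^2.$$

Then $F(t^2)t^{d-1}=O(t^{-2})$, so $F\in\mathcal E_\sigma$. Since $F$ is nonnegative at every node, (5) gives $\Lambda(F)\ge0$. On the other hand, (6) gives

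$$\Lambda(F)=\sum_{i\le k}\omega_iW(\ell_i)^2(\ell_i-s_k)\prod_{j<k}(\ell_i-s_j)^2,$$

in which no term is positive. So every term vanishes. As $W(\ell_i)\ne0$ for $i\le k$, each of $\ell_1,\ldots,\ell_k$ is one of $s_1,\ldots,s_k$. Therefore $t_i=\lambda_i$ for $i\le k$, which also proves (11).

Moreover $F=Ae_k$ and $\sum_jw_jF(s_j)=0$ with nonnegative terms. Hence $A(s_j)=0$ whenever $w_j>0$. Applying (5) to $e_i^2$ shows that every $\lambda_i$ is a node. □

For the next proof write $[q](t)=q(t+1)q(t-1)$, and note that $[q_1q_2]=[q_1][q_2]$.

**Lemma 4.** *Let $q(t)=\int\phi(x)e^{itx}dx$ be real, with $\phi$ smooth and compactly supported in $I=(-\pi/4,\pi/4)$. Then $\int_{\mathbb R}[q]\,dt\ge0$ and $\int_{\mathbb R}|t|\,[q]\,dt\ge0$.*

**Proof:** Since $q$ is real,

$$[q](t)=\iint\phi(x)\overline{\phi(y)}\cos(x+y)e^{it(x-y)}dx\,dy=\int g(z)e^{itz}dz,$$

where $g(z)=\int\phi(y+z)\overline{\phi(y)}\cos(2y+z)dy$. Put $b(x)=\sqrt{\cos2x}$ on $I$. The first integral is $2\pi g(0)$, and $g(0)=\int|\phi|^2b^2\,dx\ge0$.

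From $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos tz)z^{-2}dz$, the second integral is the limit as $\eta\downarrow0$ of $4g(0)/\eta-2B_\eta$, where

$$B_\eta=\iint_{|x-y|>\eta}\phi(x)\overline{\phi(y)}\,\frac{\cos(x+y)}{(x-y)^2}\,dx\,dy.$$

We bound $B_\eta$ by Schur's test. On $I\times I$ we have $\cos(x+y)>0$ and $(x-y)^2\ge\sin^2(x-y)$. Also

$$2|\phi(x)\phi(y)|\le|\phi(x)|^2\frac{b(x)}{b(y)}+|\phi(y)|^2\frac{b(y)}{b(x)},\qquad\frac\partial{\partial y}\frac{b(y)}{\sin(x-y)}=\frac{\cos(x+y)}{b(y)\sin^2(x-y)}.$$

As $b$ vanishes at the ends of $I$, integration in $y$ gives, for small $\eta$,

$$B_\eta\le\int|\phi(x)|^2b(x)\frac{b(x-\eta)+b(x+\eta)}{\sin\eta}\,dx=\frac{2g(0)}\eta+O(\eta).$$

The limit is therefore nonnegative. □

**Proof of Theorem 3:** In each part we decide whether condition (c) of Theorem 1 holds.

(a) If the $w_j$ satisfy (5) in dimension $d$, then the $t_j^2w_j$ satisfy it in dimension $d+2$. So we may take $d\in\{1,2\}$. After rescaling, $\sigma=\pi/2$ and the mesh is at most 2. By Lemmas 1 and 2, it suffices to show that $\int_{\mathbb R}PG|t|^{d-1}dt\ge0$ for $P$ and $G$ as in Lemma 1. Let $G$ have type at most $\tau<\pi/2$.

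The polynomial $P$ is positive at the points $\pm t_j$, so it has an even number of zeros, counted with multiplicity, in each gap between them. Pair these zeros within each gap, and pair the nonreal zeros with their conjugates. This writes $P$ as a positive constant times a product of factors $(t-x)^2+y$ with $x$ real and $y\ge-1$. Each factor equals

$$\tfrac12\big[t-x+\sqrt{1+y}\big]+\tfrac12\big[t-x-\sqrt{1+y}\big],$$

where the brackets denote the operation defined before Lemma 4.

By the Fejér-Riesz theorem, the function (12) is a nonnegative constant times a product of $n$ factors $1-r\cos(\theta-\theta_0)$ with $0\le r\le1$. For $N>4$ and $\beta=2\pi/N$, each of these equals

$$(\sec\beta+r)\Big[\sin\frac{\theta-\theta_0}2\Big]+(\sec\beta-r)\Big[\cos\frac{\theta-\theta_0}2\Big],$$

and both coefficients are positive.

Multiplying out, $PU_N[\chi_\epsilon]$ is a finite nonnegative combination of functions $[q]$. Each $q$ is real, rapidly decreasing, and of type at most $n\pi/N+\epsilon\le\tau/2+\epsilon$. For small $\epsilon$ this is less than $\pi/4$, and Lemma 4 gives $\int PU_N[\chi_\epsilon]\,|t|^{d-1}dt\ge0$. Now let $N\to\infty$ and then $\epsilon\to0$.

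Sharpness follows from part (c), on taking $\Delta$ slightly larger than $\pi/\sigma$ and $t_j$ uniform on a short interval around $(j-\frac12)\Delta$.

(b) Let $d$ be odd. If $\Delta\le2\pi/\sigma$, Poisson's formula applied to $t^{d-1}F(t)$ gives (5) on $V_\sigma$, and Lemma 2 applies. Conversely, (11) and $j_k\sim k\pi$ force $\Delta\le2\pi/\sigma$.

Let $d$ be even. Sufficiency follows from (a). Suppose that $\xi=\pi/\Delta<\sigma$, and take a nonzero smooth $\phi\ge0$ with compact support in $(0,\min(\xi,\sigma-\xi))$. The function $F(t)=\sin(\xi t)\int\phi(x)\sin(xt)dx$ belongs to $V_\sigma$ and vanishes at every node. For $z>0$,

$$\lim_{\eta\downarrow0}\int_0^\infty e^{-\eta t}t^{d-1}\cos(zt)\,dt=(-1)^{d/2}(d-1)!\,z^{-d}.$$

Consequently

$$\Lambda(F)=\tfrac12(-1)^{d/2}(d-1)!\int\phi(x)\{(\xi-x)^{-d}-(\xi+x)^{-d}\}dx\ne0,$$

and (5) is impossible.

(c) Rescale so that $\Delta=1$ and $\sigma>\pi$. The product $S(t)=\prod_j(1-t^2/t_j^2)$ has type at most $\pi$, because $t_j>j-1$. To see that it grows at most polynomially on the real line, let $m-1\le t\le m$ with $m\ge3$. The $j$th factor has modulus at most $1-t^2/j^2$ for $j>m$, and at most $t^2/(j-1)^2-1$ for $2\le j<m$. The product of these bounds is the modulus of Euler's product for $\sin(\pi t)/(\pi t)$ with the factors of index $m-1$ and $m$ removed, and this is $O(m)$. The factors $j=1$ and $j=m$ together contribute $O(m^2)$.

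Fix $0<\epsilon<\sigma-\pi$. Then $F_k(t)=\chi_\epsilon(t)\prod_{j\ne k}(1-t^2/t_j^2)$ belongs to $V_\sigma$ and vanishes at all nodes except $t_k$. If (5) holds, some $w_k$ is positive. For this $k$,

$$\Lambda(F_k)=w_kF_k(t_k)\ne0,\qquad t_k^2=\Lambda(t^2F_k)/\Lambda(F_k).$$

The last ratio is a measurable function of the nodes other than $t_k$. By independence and continuity of the distribution of $t_k$, the equality has probability zero. A union over $k$ finishes the proof. □

**Proof of Theorem 4:** For $c\in\Phi_d(a)$ we have $\Omega_d(t\,\cdot)*c=C_df_c(t)\Omega_d(t\,\cdot)$, with a constant $C_d>0$. The values of $c_0*c$ on $[0,R]$ involve only those of $c_0$ on $[0,\sigma]$. A nonnegative expansion of $c_0$ on $[0,\sigma]$ can thus be convolved term by term. The new coefficients are nonnegative and summable, because $f_c$ is nonnegative and bounded.

Conversely, let $\mu$ be the measure of $c_0$ in (1). Then $(c_0*c)(h)=C_d\int\Omega_d(th)f_c(t)\mu(dt)$, so Lemma 3 gives (13) with $\rho=\mu$. Apply it to $\chi_\epsilon\Omega_d(h\,\cdot)$, where $0\le h<\sigma$ and $\epsilon<\sigma-h$, and let $\epsilon\to0$. For $h=0$, Fatou's lemma gives $\sum_jw_j\le c_0(0)$. Dominated convergence then gives $c_0(h)=\sum_jw_j\Omega_d(t_jh)$ for $h<\sigma$, and continuity extends this to $h=\sigma$. □
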